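# One input and vanishing noise regulate every connected lossless flow network with analytic saturating laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers lossless flow networks in which the flows are induced by potential differences, so that control acts only at the nodes. Trip, Scholten and De Persis achieved optimal output regulation of such networks, within input and flow limits, when the actuated nodes form a zero forcing set. This can require actuating all nodes but one. We show that one arbitrarily placed input is enough if the output maps and flow laws are real analytic and strictly increasing and the line capacities are finite. We add to their distributed controller a noise of slowly vanishing intensity, chosen without knowledge of the network. For every connected graph, all time constants, every feasible constant demand and every initial state, the outputs converge to their setpoints and the inputs to the optimal allocation with probability one. The limits hold at all times. No rate of convergence is obtained. If either finite capacity or analyticity is dropped, a star with $n$ nodes can need $n-2$ inputs, whatever the controller.

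*Keywords:* Control of networks, Passivity, Zero forcing, Nonlinear controllability, Stochastic control.

## 1 Introduction

In many distribution networks the flow on a line cannot be commanded. It builds up in response to the potential difference across the line, as the current in an inductor does. If the lines are lossless, all damping must come from the nodes that have a controllable input. An oscillation that leaves these nodes at rest is neither seen nor damped. The designer therefore needs to know how many inputs are required, and where.

Trip, Scholten and De Persis [1, Theorem 3] proved that their distributed controller achieves optimal output regulation of such a network, under input and flow constraints, if the actuated nodes form a zero forcing set. This takes $n-2$ inputs on a star with $n$ nodes and $n-1$ on a complete graph. They discussed relaxing the condition and found no simple criterion for nonlinear laws. For linear networks, Koerts et al. [2] characterized convergence for all parameter values by a coloring condition, which on trees is exactly zero forcing. Zero forcing also appears as Condition C1 in the study of oscillator networks coupled to heat baths [3].

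Symmetry is a basic obstacle to using fewer inputs. In a linear network it produces uncontrollable modes [4]. In a nonlinear network it still produces invariant synchrony and anti-synchrony subspaces [5], so the network may be neither controllable nor detectable. We show that capacity limits on the lines make regulation possible nevertheless.

### 1.1 Main contributions

Throughout, the output maps and flow laws are real analytic and strictly increasing, and the flow laws are bounded. The saturations $\tanh$ and $\arctan$ proposed in [1] are examples.

(i) We solve the regulation problem of [1] for potential induced flows with any nonempty set of actuated nodes (Theorem 3). Convergence holds with probability one, for every connected graph, all constants, every feasible demand and every initial state. In particular, networks of identical components are covered. The controller is that of [1] with an additive noise that tends to zero.

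(ii) We determine which relations among the states survive all inputs (Theorem 1). Every orbit of the control system is an open subset of an affine subspace on which groups of nodes move in synchrony. The closest result we know is by Cuneo and Eckmann [6], who obtain full controllability for polynomial forces under inequivalence conditions. We borrow their idea of differentiating the forces repeatedly along a position. Finite capacity then permits a Fourier argument that needs no inequivalence.

(iii) We prove an invariance principle for dissipative systems with vanishing noise (Theorem 2). Apart from growth and volume preservation conditions, it asks only that some Lie bracket change the energy at each state of positive energy. Slow cooling is the idea of simulated annealing [7], also studied with degenerate noise [8, 9]. In those works the brackets span the state space everywhere, which can fail here even at the target state. Our proof uses the forward–backward martingale decomposition of Lyons and Zheng [10]. Passing from the noisy directions to their brackets is in the spirit of [11]. Gibbs measures are used to prove accessibility in [3, Proposition 3.3].

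(iv) We show that neither boundedness nor analyticity can be omitted, for any controller (Proposition 1).

### 1.2 Outline

Sections 2 and 3 give the model and the control problem, and Section 4 the controller. Section 5 describes the directions that the inputs can reach. Section 6 proves convergence. Section 7 contains two case studies, and Section 8 concludes.

### 1.3 Notation

The vector $\mathbb 1$ has all entries equal to one, $\mathbb 1_\kappa$ is the indicator vector of a set $\kappa$, and $e_i$ is a unit vector. For a vector field $Y$ and a function $\psi$, we write $Y\psi$ for the derivative of $\psi$ along $Y$. The letters $c$ and $C$ denote positive constants that may change from line to line. Standard facts of stochastic calculus can be found in [12].

## 2 Flow networks

Let $\mathcal G$ be a graph with $n$ nodes, $m$ edges and incidence matrix $B$. The first $p$ nodes are actuated, and $E=[e_1\ \cdots\ e_p]$. Following [1, Section 6.2], we consider

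$$
\begin{aligned}
T_x\dot x&=-B\lambda+Eu-d, & y&=h(x),\\
T_\mu\dot\mu&=B^T(y-\overline y), & \lambda&=f(\mu).
\end{aligned}\tag{1}
$$

Here $x$ contains the storage levels, $y$ the outputs, $\overline y$ their setpoints, $\lambda$ the flows and $u$ the inputs. The demand $d$ is constant and unknown. The matrices $T_x,T_\mu$ are diagonal and positive definite, and $h,f$ act componentwise.

**Assumption 1 (Topology).** The graph $\mathcal G$ is connected and $p\ge1$.

**Assumption 2 (Analytic laws and finite capacities).** All $h_i,f_k:\mathbb R\to\mathbb R$ are real analytic and strictly increasing. The range of $f_k$ is a bounded interval $(\lambda_k^-,\lambda_k^+)$.

## 3 Optimal regulation with input and flow constraints

The inputs have limits $u_i^-<u_i^+$, possibly infinite, and cost $\frac12u^TQu+r^Tu$, with $Q$ diagonal and positive definite. The cheapest input that balances the demand is the unique $\overline u$ with

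$$
Q\overline u+r\in\operatorname{im}(\mathbb 1),\qquad \mathbb 1^T(E\overline u-d)=0. \tag{2}
$$

We impose the same feasibility conditions as [1].

**Assumption 3 (Feasibility).** We have $\overline y=h(\overline x)$ for some $\overline x$, and $u_i^-<\overline u_i<u_i^+$ for all $i$. Some $\hat\lambda$ with $\lambda_k^-<\hat\lambda_k<\lambda_k^+$ for all $k$ satisfies $B\hat\lambda=E\overline u-d$.

**Problem 1 (Controller design problem).** Find distributed controllers at the actuated nodes such that $y(t)\to\overline y$ and $u(t)\to\overline u$ from every initial state, while all inputs and flows stay strictly within their limits for all $t\ge0$.

Whatever the input, $\mu(t)$ stays in the affine space $\mathcal M=\mu(0)+\operatorname{im}(T_\mu^{-1}B^T)$. This determines the steady state flow.

**Lemma 1 (Steady state).** Let Assumptions 1–3 hold. There is a unique $\overline\mu\in\mathcal M$ with $Bf(\overline\mu)=E\overline u-d$.

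**Proof.** The function $\sum_kT_{\mu_k}\int_0^{\mu_k}(f_k(s)-\hat\lambda_k)\,ds$ is strictly convex and coercive. It therefore has exactly one critical point on $\mathcal M$. The condition for a critical point is $B(f(\mu)-\hat\lambda)=0$. ∎

## 4 Controller design

### 4.1 Controller at the nodes

The actuated nodes exchange marginal costs over a directed graph with weights $a_{ij}$ and Laplacian $L^{com}$. For $p=1$ this graph has no links.

**Assumption 4 (Controller data).** The communication graph is balanced and strongly connected. Each $g_i$ is smooth, has range $(u_i^-,u_i^+)$, and has a positive and bounded derivative.

Let $D$ have one column $\sqrt{a_{ij}/2}\,(e_i-e_j)$ for each link. Since the graph is balanced, $L^{com}=DD^T+L_a$, where $L_a$ is skew-symmetric and $L_a\mathbb 1=0$. With diagonal positive definite $T_\theta,T_\phi$, we propose

$$
\begin{aligned}
T_\theta\,d\theta&=\big[-E^T(y-\overline y)-(g(\theta)-\phi)\big]dt+\sqrt{2\varepsilon(t)}\,dw,\\
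T_\phi\,d\phi&=\big[g(\theta)-\phi-QL^{com}(Q\phi+r)\big]dt+\sqrt{2\varepsilon(t)}\,(QD\,dw^{com}-dw),\\
u&=g(\theta).
\end{aligned}\tag{3}
$$

Here $w$ and $w^{com}$ are independent standard Brownian motions, with one component per actuated node and per link, respectively. For $\varepsilon=0$ this is the controller of [1]. Its dissipative terms act as resistors, and the added terms are the Johnson–Nyquist noises of these resistors at a common temperature $\varepsilon$.

### 4.2 Noise intensity

Fix any $\varepsilon_0>0$. For $l\ge1$ put

$$
b_l=2^{\,l!},\qquad \varepsilon_l=\varepsilon_0b_l^{-2},\qquad \tau_l=b_{l+1}=b_l^{\,l+1}. \tag{4}
$$

Let $t_1=0$, and let $t_{l+1}-t_l$ be uniformly distributed on $[0,\tau_l]$. These durations are independent of each other and of the Brownian motions. During *stage $l$*, the interval $[t_l,t_{l+1})$, we set $\varepsilon(t)=\varepsilon_l$. Then $t_l\to\infty$ almost surely, and

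$$
t_l\le2b_l,\qquad \tau_l\le e^{Cb_l},\qquad \tau_l^{-1}=O(\varepsilon_l^{\,j})\ \text{ for every } j. \tag{5}
$$

**Remark 1 (Required information).** Controller $i$ uses its own output and noise, the marginal costs of its neighbors, and the noises of its links. The two ends of a link share that link's noise. The times $t_l$ are common to all controllers and can be drawn in advance. Nothing in (3)–(4) depends on $\mathcal G$, $T_x$, $T_\mu$, $h$, $f$ or $d$.

### 4.3 The closed loop

Put $\overline\theta=g^{-1}(\overline u)$. We use the storage function of [1],

$$
\begin{aligned}
V={}&\sum_iT_{x_i}\int_{\overline x_i}^{x_i}(h_i(s)-\overline y_i)\,ds+\sum_kT_{\mu_k}\int_{\overline\mu_k}^{\mu_k}(f_k(s)-f_k(\overline\mu_k))\,ds\\
&+\sum_{i\le p}T_{\theta_i}\int_{\overline\theta_i}^{\theta_i}(g_i(s)-\overline u_i)\,ds+\tfrac12(\phi-\overline u)^TT_\phi(\phi-\overline u).
\end{aligned}
$$

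It is smooth, convex and nonnegative, and vanishes only at $(\overline x,\overline\mu,\overline\theta,\overline u)$. For $q\in\mathbb R^n$ define

$$
F(q)=-B\big(f(\overline\mu+T_\mu^{-1}B^Tq)-f(\overline\mu)\big).
$$

**Lemma 2 (Form of the closed loop).** Let Assumptions 1–4 hold. The states with $\mu\in\mathcal M$ admit affine coordinates $z=(q,x,\zeta)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{2p-1}$ in which (1), (3) reads

$$
dz=(X_0-\nabla_\zeta V)\,dt+\sqrt{2\varepsilon(t)}\,dW. \tag{6}
$$

The gradient $\nabla_\zeta V$ and the standard Brownian motion $W$ act on $\zeta$ only, and

$$
X_0=\Big(h(x)-\overline y,\ \ T_x^{-1}\big(F(q)+E(g(\theta)-\overline u)\big),\ \ S\zeta\Big).
$$

Here $\theta$ is an affine function of $(q,\zeta)$, and $S$ is a constant matrix with zero trace. Moreover,

$$
X_0V=0,\qquad V\ge c|z|-C,\qquad \|\nabla_\zeta^2V\|\le C. \tag{7}
$$

**Proof.** Let $\eta=(T_\theta(\theta-\overline\theta),T_\phi(\phi-\overline u))$, so that $\nabla_\eta V=(g(\theta)-\overline u,\phi-\overline u)$. Define

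$$
G=\begin{bmatrix}I&0\\-I&QD\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}0&0\\0&-QL_aQT_\phi^{-1}\end{bmatrix},\qquad
\ell=\begin{bmatrix}Q^{-1}\mathbb 1\\Q^{-1}\mathbb 1\end{bmatrix}.
$$

By (2), the controller is

$$
d\eta=\big[-(E^T(y-\overline y),0)+\Lambda\eta-GG^T\nabla_\eta V\big]dt+\sqrt{2\varepsilon}\,G\,d(w,w^{com}).
$$

The communication graph is connected, so $\ker G^T=\mathbb R\ell$ and $\operatorname{im}G=\ell^\perp$. Also $\operatorname{im}\Lambda\subseteq\ell^\perp$. Choose an injective $2p\times(2p-1)$ matrix $\hat G$ with $\hat G\hat G^T=GG^T$, and define $(q,\zeta)$ by

$$
\mu=\overline\mu+T_\mu^{-1}B^Tq,\qquad \eta=\hat G\zeta-(E^Tq,0). \tag{8}
$$

The first equation fixes $q$ up to a multiple of $\mathbb 1$. The inner product of the second with $\ell$ fixes that multiple, and $\zeta$ is then unique.

Differentiating these relations gives $\dot q=y-\overline y$. They also give the equation for $\zeta$, with $\hat GS=\Lambda\hat G$ and $\hat GW=G(w,w^{com})$, because $\nabla_\zeta V=\hat G^T\nabla_\eta V$. The matrix $S$ represents the restriction of $\Lambda$ to a subspace containing its image. Hence $\operatorname{tr}S=\operatorname{tr}\Lambda=0$.

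In $X_0V$ the terms containing $y-\overline y$ cancel in pairs. The remaining term is $-(\phi-\overline u)^TQL_aQ(\phi-\overline u)=0$. A convex function with a unique minimizer grows at least linearly. The Hessian bound holds because $g'$ is bounded. ∎

## 5 Directions reached by the inputs

In the coordinates $(q,x)$, the network (1) is a control system with drift

$$
X=\big(h(x)-\overline y,\ T_x^{-1}F(q)\big)
$$

and input fields $(0,T_x^{-1}e_i)$, $i\le p$. These fields are analytic. By the orbit theorem [13, 14], $\mathbb R^{2n}$ is partitioned into connected immersed analytic submanifolds, called *orbits*. The tangent space of an orbit at any of its points consists of the values there of the Lie algebra generated by these fields. A trajectory with a continuous input never leaves its orbit.

Given an orbit $\mathcal O$, we put nodes $i$ and $j$ in the same *cluster* if $q_i-q_j$ is constant on $\mathcal O$. Differentiating along $X$ shows that then $y_i-\overline y_i=y_j-\overline y_j$ on $\mathcal O$.

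**Theorem 1 (Orbits are flat).** Let Assumptions 1–3 hold and let $\mathcal O$ be an orbit. Let $N_q$ be the space of vectors that are constant on each cluster. There is a subspace $N_x\subseteq\mathbb R^n$ such that:

(a) the tangent space of $\mathcal O$ is $N_q\times N_x$ at every point, so that $\mathcal O$ is open in an affine subspace;

(b) the pairing $(v,v')\mapsto v^TT_xv'$ is nondegenerate on $N_q\times N_x$.

**Proof.** Call a vector field *tangent* if it is tangent to $\mathcal O$ at all points of $\mathcal O$. Brackets of tangent fields are tangent. Call $v\in\mathbb R^n$ *available* if the constant field $Y_v=(0,T_x^{-1}v)$ is tangent. Call a cluster $\kappa$ *free* if the constant field $(\mathbb 1_\kappa,0)$ is tangent.

*Step 1. Suppose that $v$ is available, that $v_j\ne0$ for some $j$ in a cluster $\kappa$, and that $v$ vanishes outside $\kappa$ and the free clusters. Then $\kappa$ is free.*

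The field $[Y_v,X]=(h'(x)T_x^{-1}v,0)$ is tangent. The $q$-component of a tangent vector is constant on clusters. Subtracting the parts on the other, free, clusters shows that

$$
T_{x_j}^{-1}v_j\,h_j'(x_j)\,(\mathbb 1_\kappa,0)
$$

is tangent. The zeros of $h_j'$ are isolated, and the tangent field $Y_v$ changes $x_j$. So the scalar factor is nonzero on a dense subset of $\mathcal O$. By continuity, $\kappa$ is free.

*Step 2. If $\kappa$ is free and $\kappa'\neq\kappa$ is a cluster, then*

$$
v_{\kappa'}=\sum_k(\lambda_k^+-\lambda_k^-)(e_{j_k}-e_{i_k}) \tag{9}
$$

*is available. The sum is over the edges $k$ that join a node $i_k\in\kappa$ to a node $j_k\in\kappa'$.*

For an edge $k$ leaving $\kappa$, write the flow from $i_k$ to $j_k$ as $\Phi_k(q_{i_k}-q_{j_k})$. For either orientation of the edge, $\Phi_k$ is analytic and increasing. Its derivative is integrable, with integral $\lambda_k^+-\lambda_k^-$. Summing over all edges leaving $\kappa$,

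$$
\partial_sF(q+s\mathbb 1_\kappa)=\sum_k\Phi_k'(q_{i_k}-q_{j_k}+s)\,(e_{j_k}-e_{i_k}). \tag{10}
$$

Fix a small, relatively compact coordinate ball $\mathcal B\subset\mathcal O$. On it, fix a bounded continuous field of covectors that annihilate the tangent spaces. Let $\alpha^Tv$ be its value on $Y_v$, so that $\alpha:\mathcal B\to\mathbb R^n$. It suffices to prove $\alpha^Tv_{\kappa'}=0$ for every such choice.

Repeated brackets of $(\mathbb 1_\kappa,0)$ with $X$ show that $\alpha$ annihilates (10), and all its $s$-derivatives, at $s=0$. By analyticity it annihilates (10) for every $s\in\mathbb R$. Multiply by $e^{-\mathrm i\omega s}$ and integrate over $s$. This gives

$$
\sum_k\widehat{\Phi_k'}(\omega)\,e^{\mathrm i\omega(q_{i_k}-q_{j_k})}\,\alpha^T(e_{j_k}-e_{i_k})=0 .
$$

Choose one node in each cluster. Let $\sigma_{\kappa'}$ be the difference of the $q$-coordinates of the nodes chosen in $\kappa$ and $\kappa'$. If $j_k\in\kappa'$, then $q_{i_k}-q_{j_k}-\sigma_{\kappa'}$ is constant on $\mathcal O$. Grouping the edges by clusters therefore gives

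$$
\sum_{\kappa'\ne\kappa}e^{\mathrm i\omega\sigma_{\kappa'}}\,\alpha^Tv_{\kappa'}(\omega)=0\quad\text{on }\mathcal B. \tag{11}
$$

The vectors $v_{\kappa'}(\omega)\in\mathbb C^n$ do not depend on the point of $\mathcal B$. They are continuous in $\omega$, and $v_{\kappa'}(0)$ is the vector (9).

Let $(\alpha_a)$ be an orthonormal basis of the span of the components of $\alpha$ in $L^2(\mathcal B)$. Consider the Gram matrix of the finitely many functions $e^{\mathrm i\omega\sigma_{\kappa'}}\alpha_a$. It is analytic in $\omega$.

For $\kappa'\ne\kappa''$, the analytic function $\sigma_{\kappa'}-\sigma_{\kappa''}$ is not constant on the connected manifold $\mathcal O$. Its gradient is thus nonzero almost everywhere, so it maps absolutely continuous measures to absolutely continuous measures. By the Riemann–Lebesgue lemma, the Gram matrix tends to the identity as $\omega\to\infty$. It is therefore invertible for all $\omega$ outside a discrete set.

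For those $\omega$, each term of (11) vanishes separately. Letting $\omega\to0$ proves Step 2.

*Step 3. Conclusion.* Order the clusters $\kappa_1,\dots,\kappa_\gamma$ so that each either contains an actuated node $i$ or is joined by an edge to an earlier cluster. In the first case put $v_a=e_i$. In the second case let $v_a$ be the vector (9), with $\kappa$ that earlier cluster and $\kappa'=\kappa_a$. By Steps 1 and 2 and induction, every $v_a$ is available and every $\kappa_a$ is free.

The matrix with entries $\mathbb 1_{\kappa_a}^Tv_b$ is triangular with positive diagonal. Hence $N_x=\operatorname{span}\{T_x^{-1}v_a\}$ has dimension $\gamma$, and (b) holds. Every tangent space contains $N_q\times N_x$, which has dimension $2\gamma$.

Finally, since the $h_i$ are injective, a point of $\mathcal O$ is determined by $(q_i,x_i)$ at one node of each cluster. Thus $\dim\mathcal O\le2\gamma$, which proves (a). ∎

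We now draw two consequences for the closed loop. Write $\partial_a=\partial/\partial\zeta_a$, and let $\mathfrak g$ be the Lie algebra generated by $X_0$ and the $\partial_a$. For constant $\varepsilon$, the generator of (6) is

$$
\mathcal L=X_0-\nabla_\zeta V\cdot\nabla_\zeta+\varepsilon\Delta_\zeta .
$$

By (7), $\mathcal LV\le C\varepsilon$, so solutions exist for all $t\geq0$.

**Lemma 3 (Consequences for the closed loop).** Let Assumptions 1–4 hold.

(a) At every $z$ with $V(z)>0$, some $Y\in\mathfrak g$ has $YV(z)\neq0$.

(b) Every initial state lies in an affine subspace $\mathcal A$ to which $X_0$ and the $\partial_a$ are tangent, and on which $X_0$ has zero divergence. The state $z(t_2)$ has a density with respect to Lebesgue measure on $\mathcal A$.

**Proof.** The combinations of elements of $\mathfrak g$ with smooth coefficients are closed under brackets. They include all fields that act on $\zeta$ only. Bracket $X_0$ with the $\zeta$-direction that changes $\eta$ by $(e_i,-e_i)$. Up to a field acting on $\zeta$, the result is a nonzero constant times $g_i'(\theta_i)\,\partial/\partial x_i$. Since $g_i'>0$, these combinations include the input fields of the network, and hence also $X$. So at each point the values of $\mathfrak g$ contain

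$$
N_q\times N_x\times\mathbb R^{2p-1}, \tag{12}
$$

where $N_q,N_x$ belong to the orbit through that point.

(a) Suppose that $dV$ vanishes on (12). From $\nabla_\zeta V=0$ we get $\nabla_\eta V=\beta\ell$ for some $\beta\in\mathbb R$. By (8), the derivative of $V$ along $(\mathbb 1,0,0)$ is $-\beta\,\mathbb 1^TQ^{-1}\mathbb 1$. Since $\mathbb 1\in N_q$, we have $\beta=0$. Thus

$$
dV=-F(q)^Tdq+(y-\overline y)^TT_x\,dx .
$$

The field $X$ is tangent to the orbit, so $y-\overline y\in N_q$ and $T_x^{-1}F(q)\in N_x$. Theorem 1(b) now gives $y=\overline y$ and $F(q)=0$. Hence $dV=0$, and $V=0$ by convexity.

(b) Let $\mathcal O$ be the orbit of $(q(0),x(0))$. The solution stays in $\mathcal U=\mathcal O\times\mathbb R^{2p-1}$. By Theorem 1, $\mathcal U$ is open in the affine space $\mathcal A$ through $z(0)$ with direction (12). By analyticity, $X$ is tangent to the whole affine hull of $\mathcal O$. So $X_0$ is tangent to $\mathcal A$. Its divergence on this product space is zero, because $\dot q$ does not depend on $q$, $\dot x$ does not depend on $x$, and $\operatorname{tr}S=0$.

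Run (6) with constant intensity $\varepsilon_1$, and let $R=\int_0^\infty e^{-t}\,\mathbb P(z(t)\in\cdot)\,dt$. Then $(1-\mathcal L^*)R=0$ on $\mathcal U\setminus\{z(0)\}$ in the sense of distributions. Hörmander's theorem [15] states that $\sum_{a\geq 1}Y_a^2+Y_0+\beta$, with $\beta$ a smooth function, is hypoelliptic wherever $Y_0,Y_1,\dots$ and their brackets span the space. By (12) it applies on $\mathcal U$. Hence $R$ has a smooth density on $\mathcal U\setminus\{z(0)\}$.

Also $R(\{z(0)\})=0$, by the occupation times formula applied to $\zeta_1$. Since $t_2$ is uniform on $[0,\tau_1]$, the law of $z(t_2)$ is bounded by a multiple of $R$. ∎

## 6 Stability analysis

### 6.1 An invariance principle for vanishing noise

In this subsection, (6) is any equation on $\mathbb R^\nu$, with $\zeta$ a subset of the coordinates, that satisfies:

- **(H1)** $X_0$ and $V\geq0$ are smooth, (7) holds, and $\operatorname{div}X_0=0$.
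- **(H2)** At every point with $V>0$, some $Y\in\mathfrak g$ has $YV\ne0$.

Since $V$ is nonnegative with bounded $\zeta$-Hessian, $|\nabla_\zeta V|^2\le CV$. By (7), the set $\{V\le K\}$ has volume at most $C(1+K)^\nu$.

We first fix a constant $\varepsilon\in(0,\varepsilon_0]$ and a horizon $\tau$. Let $\mathbb P^+$ be the finite measure on paths over $[0,\tau]$ obtained by starting (6) from $\pi=e^{-V/\varepsilon}dz$. Define $\mathbb P^-$ in the same way with $-X_0$ in place of $X_0$. The total mass of these measures is bounded uniformly in $\varepsilon$. The next lemma is a standard form of detailed balance.

**Lemma 4 (Time reversal).** Under (H1), the map $z(t)\mapsto z(\tau-t)$ sends $\mathbb P^+$ to $\mathbb P^-$. In particular, $\pi$ is invariant.

**Proof.** Let $\mathbb Q^\pm$ be the path measures of $dz=\pm X_0\,dt+\sqrt{2\varepsilon}\,dW$, started from Lebesgue measure. By (7), none of these equations explodes.

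For a fixed noise path, subtracting the noise turns the equation with $+X_0$ into a divergence free ordinary differential equation. Its solution map preserves volume. The inverse map solves the equation with $-X_0$, driven by $W(\tau-t)-W(\tau)$. So time reversal sends $\mathbb Q^+$ to $\mathbb Q^-$.

Girsanov's theorem and Itô's formula, with $X_0V=0$, give

$$
\frac{d\mathbb P^\pm}{d\mathbb Q^\pm}=\exp\left(-\frac{V(z(0))+V(z(\tau))}{2\varepsilon}+\int_0^\tau\Big(\frac{\Delta_\zeta V}{2}-\frac{|\nabla_\zeta V|^2}{4\varepsilon}\Big)dt\right).
$$

This expression is unchanged by time reversal. ∎

**Lemma 5 (Two stationary estimates).** Let (H1) hold.

(a) For $K\ge0$ and $0<\delta\le1$,

$$
\mathbb P^+\Big(V(z(0))\le K,\ \max_{[0,\tau]}V\ge K+\delta\Big)\le C\tau\delta^{-2}(1+K)^{\nu+1}e^{-(K+\delta/2)/\varepsilon}.
$$

(b) For $\psi\in C_c^\infty$ and $A=\int_0^\tau(\varepsilon\,\partial_a\psi-\psi\,\partial_aV)(z(t))\,dt$,

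$$
\mathbb P^+\big(|A|>\tau^{3/4}\big)\le Ce^{-c\sqrt\tau/\varepsilon}.
$$

The constants do not depend on $\varepsilon,\tau,K,\delta$. In (b) they may depend on $\psi$.

**Proof.** (a) Take a smooth $\chi\ge0$ supported in $[K+\delta/2,K+2\delta]$, with $\chi(K+\delta)=1$ and $|\chi'|+|\chi''|\le C\delta^{-2}$. Then $|\mathcal L\chi(V)|\le C\delta^{-2}(1+K)$. Apply Dynkin's formula to $\chi(V)$, stopped when $V$ reaches $K+\delta$. By invariance of $\pi$, the measure in question is at most $\tau\int|\mathcal L\chi(V)|\,d\pi$. The volume bound gives the claim.

(b) Let $\xi(t)$ be $\zeta_a(t)$ minus the time integral of the $\zeta_a$-component of $X_0$. Then $d\xi=-\partial_aV\,dt+\sqrt{2\varepsilon}\,dW_a$. The Stratonovich integral of $\psi$ against $\xi$ is

$$
\int_0^\tau\psi(z)\circ d\xi=M+A,\qquad M=\sqrt{2\varepsilon}\int_0^\tau\psi(z)\,dW_a .
$$

Apply the same identity to the reversed path, with $-X_0$, as Lemma 4 allows. Up to a constant, $\xi(t)$ becomes $\xi(\tau-t)$. The Stratonovich integral changes sign, being a limit of trapezoidal sums, while $A$ is unchanged.

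Hence $2A=-M-M^*$. Here $M$ and $M^*$ are final values of continuous martingales, in forward and reversed time respectively. Both have quadratic variation at most $2\varepsilon\tau\|\psi\|_\infty^2$. The exponential martingale inequality, applied to each, gives the claim. ∎

**Theorem 2 (Invariance principle for vanishing noise).** Let (H1) and (H2) hold, let $\varepsilon(t)$ be as in Section 4.2, and suppose that $z(t_2)$ has a density. Then $V(z(t))\to0$ almost surely.

**Proof.** Up to a null set, $z(t_2)$ lies in one of countably many bounded sets on which its density is bounded. By conditioning, we may assume that the density is bounded and has bounded support. Write $V_l=V(z(t_l))$, with $l\ge2$ throughout.

*Step 1. Comparison with the stationary process.* Fix the noise increments and the durations after $t_2$; these are independent of $z(t_2)$. The solution map over a time $t$ is injective. Its Jacobian is at least $e^{-Ct}$, since the drift has divergence $-\Delta_\zeta V\ge-C$. By (5), the density of $z(t_l)$ is therefore at most $e^{Cb_l}$.

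Continue stage $l$, with intensity $\varepsilon_l$, for the full time $\tau_l$. Let $P_{l,K}$ be the law of this path, restricted to the event $V_l\le K$. Comparing initial densities gives

$$
P_{l,K}\le e^{Cb_l+K/\varepsilon_l}\ \mathbb P^+, \tag{13}
$$

where $\mathbb P^+$ is taken with $\varepsilon=\varepsilon_l$ and $\tau=\tau_l$.

*Step 2. The energy hardly rises during a stage.* Put $\delta_l=b_l^{-1/2}$, so that $\delta_l/\varepsilon_l=b_l^{3/2}/\varepsilon_0$. From (5), (13) and Lemma 5(a),

$$
\mathbb P\Big(V_l\le K,\ \max_{[t_l,t_{l+1}]}V\ge K+\delta_l\Big)\le C(1+K)^{\nu+1}e^{-b_l}, \tag{14}
$$

with $C$ independent of $K$ and $l$.

This implies that $V$ is almost surely bounded. Indeed, $\mathcal LV\le C$ gives $\mathbb EV_N\le Cb_N$, so $\mathbb P(V_N>b_N^2)\le C/b_N$. For $l\ge N$, apply (14) with

$$
K=b_N^2+\sum_{N\le j<l}\delta_j\le Cb_l^2 .
$$

The probability that $V$ exceeds $b_N^2+\sum_j\delta_j$ after $t_N$ is then at most $C/b_N+C\sum_{l\ge N}b_l^{2\nu+2}e^{-b_l}$. This tends to zero as $N\to\infty$.

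*Step 3. Integration by parts along all brackets.* Fix $K$, and define the subprobability measures

$$
\rho_l=\mathbb P\big(V_l\le K,\ z(t_{l+1})\in\cdot\,\big).
$$

The duration of the stage is uniform and independent of the path. So $\rho_l(\psi)$ is the integral of $\tau_l^{-1}\int_0^{\tau_l}\psi(z(t))\,dt$ with respect to $P_{l,K}$.

For a smooth vector field $Y$, put

$$
Y^\varepsilon\psi=e^{V/\varepsilon}\,Y\big(e^{-V/\varepsilon}\psi\big)=Y\psi-\varepsilon^{-1}(YV)\psi .
$$

Call $Y$ *negligible* if $\rho_l(Y^{\varepsilon_l}\psi)=O(\varepsilon_l^{\,j})$ as $l\to\infty$, for every $\psi\in C_c^\infty$ and every $j$. We show that all of $\mathfrak g$ is negligible.

First consider $\partial_a$. By (13) and Lemma 5(b),

$$
P_{l,K}\big(|A|>\tau_l^{3/4}\big)\le C\exp\big(Cb_l+(K-c\sqrt{\tau_l})/\varepsilon_l\big)=O(\tau_l^{-1/4}).
$$

Since always $|A|\le C\tau_l$, we get $\varepsilon_l\,\rho_l(\partial_a^{\varepsilon_l}\psi)=O(\tau_l^{-1/4})$. By (5), $\partial_a$ is negligible.

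Next consider $X_0$. Dynkin's formula gives $\rho_l(\mathcal L\psi)=O(\tau_l^{-1})$. Because $X_0V=0$,

$$
\mathcal L\psi=X_0^\varepsilon\psi+\varepsilon\sum_a\partial_a^\varepsilon(\partial_a\psi).
$$

Hence $X_0$ is negligible.

Finally, let $Y$ and $Z$ be negligible. We have

$$
Y^\varepsilon Z^\varepsilon\psi=Y^\varepsilon(Z\psi)-\varepsilon^{-1}Y^\varepsilon\big((ZV)\psi\big),
$$

and the test functions $Z\psi$ and $(ZV)\psi$ do not depend on $\varepsilon$. So $\rho_l(Y^{\varepsilon_l}Z^{\varepsilon_l}\psi)=O(\varepsilon_l^{\,j})$ for every $j$, and likewise with $Y$ and $Z$ exchanged. Since $[Y,Z]^\varepsilon=Y^\varepsilon Z^\varepsilon-Z^\varepsilon Y^\varepsilon$, the bracket is negligible.

*Step 4. Stages end at low energy.* Fix $\delta>0$. By (H2) and compactness, there are finitely many $Y_i\in\mathfrak g$ with $\sum_i(Y_iV)^2\ge c$ on $\{\delta\le V\le K\}$. Let $\chi\in C_c^\infty$ be nonnegative and equal to one on this set. Step 3 with $\psi=\chi\,Y_iV$ gives

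$$
\rho_l\big(\chi\,(Y_iV)^2\big)=\varepsilon_l\,\rho_l(Y_i\psi)-\varepsilon_l\,\rho_l(Y_i^{\varepsilon_l}\psi)=O(\varepsilon_l).
$$

Therefore

$$
\mathbb P\big(V_l\le K,\ \delta\le V_{l+1}\le K\big)=O(\varepsilon_l),
$$

which is summable in $l$. Apply the Borel–Cantelli lemma for all integers $K$ and rational $\delta>0$. Since $V$ is almost surely bounded, we get $V_l\to0$ almost surely.

By (14) with $K=\delta$, almost surely only finitely many stages start below $\delta$ and reach $\delta+\delta_l$. Hence $\limsup_{t\to\infty}V(z(t))\le\delta$ for every rational $\delta>0$. ∎

### 6.2 Convergence of the network

We can now prove the main result.

**Theorem 3 (Solving Problem 1 with any set of inputs).** Let Assumptions 1–4 hold, and let $\varepsilon(t)$ be as in Section 4.2 with any $\varepsilon_0>0$. For every initial state, with probability one, the solution of (1), (3) exists for all $t\geq0$ and

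$$
(x,\mu,\theta,\phi)(t)\longrightarrow(\overline x,\overline\mu,\overline\theta,\overline u).
$$

In particular $y(t)\to\overline y$ and $u(t)\to\overline u$. The inputs and flows stay strictly within their limits at all times. Thus (3) solves Problem 1 almost surely, even with a single, arbitrarily placed input.

**Proof.** The limits hold because $u=g(\theta)$ and $\lambda=f(\mu)$. Restrict (6) to the affine space $\mathcal A$ of Lemma 3(b). There, (H1) follows from Lemmas 2 and 3(b), and (H2) from Lemma 3(a). The state $z(t_2)$ has a density on $\mathcal A$ by Lemma 3(b). Theorem 2 gives $V\to0$ almost surely. Since $V$ is coercive and vanishes only at the steady state, the state converges. ∎

**Remark 2 (Unconstrained lines).** Theorem 3 remains true if some $f_k$ are increasing affine functions, provided that every node is joined to an actuated node by a path of lines with finite capacity. The affine lines add a constant vector to (10). A constant plus an integrable function of $s$ vanishes identically only if both do, so these lines drop out. Steps 2 and 3 in the proof of Theorem 1 then apply to the remaining lines. Boundedness of the $f_k$ is used nowhere else.

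**Remark 3 (Asymptotic controllability).** Almost every realization of $u$ is a continuous input that respects the limits and drives (1) to its steady state. So every state can be steered asymptotically to the steady state from any single node, subject to feasibility. This holds although synchronized nodes can never be separated.

## 7 Case studies

### 7.1 A ring with one input

Consider a ring of four identical nodes, the topology of the HVDC example in [1]. Take unit time constants, $h(x)=x$ and $f_k=\tanh$. Actuate only node 1, which is not a zero forcing set, and let $d_2=d_3=d_4=0$.

Let $a(t)$ be any nonzero solution of $\ddot a=-2\tanh a$; it is periodic. Put

$$
q=(0,a,0,-a),\qquad \mu=B^Tq,\qquad x=\overline y+\dot q .
$$

The flows into nodes 1 and 3 cancel, so this solves (1) with $u=\overline u$ and $y_1=\overline y_1$.

These oscillations have arbitrary amplitude and are invisible at node 1. They persist under any deterministic time-invariant controller that reads only $y_1$ and starts at an equilibrium producing $\overline u$. This includes (3) with $\varepsilon=0$. By Theorem 3, adding the noise makes the network converge almost surely, also from these initial states.

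### 7.2 A star with lines that are linear near the steady state

Consider a star with $n\geq4$ nodes, unit time constants, $h(x)=x$, $\overline y=0$ and $d=0$. Orient every edge from its leaf to the center. Give all edges the same smooth, strictly increasing law $f$, with $f(\mu)=\mu$ near zero.

**Proposition 1 (Both hypotheses on the laws are needed).** If $p<n-2$, then from almost every initial state no locally integrable input achieves $y(t)\to\overline y$.

**Proof.** Two leaves $i$ and $j$ are unactuated. Both obey the system

$$
\dot x=-f(\mu),\qquad \dot\mu=x-x_c(t),
$$

where $x_c$ is the state of the center. Suppose that all outputs tend to zero. For each of the two leaves, $\dot\mu\to0$ and $\int_t^{t+1}f(\mu)\,ds\to0$. Hence $\mu\to0$.

For large $t$, the difference $(x_i-x_j,\mu_i-\mu_j)$ therefore solves the harmonic oscillator equation. It also tends to zero, so it vanishes. By uniqueness of solutions backward in time, the two leaves had the same initial state. Such initial states form a set of measure zero. ∎

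The law $f(\mu)=\mu$ is analytic but unbounded. A smooth saturation that is linear near zero is bounded but not analytic. In both cases every controller needs at least $n-2$ inputs, which is the zero forcing number of the star. For $f=\tanh$, Theorem 3 needs one.

## 8 Conclusions and future directions

For connected lossless flow networks with analytic, strictly increasing laws and finite line capacities, optimal output regulation needs no condition on the placement of the inputs beyond feasibility. Synchrony is the only relation that the inputs cannot break, and it does not prevent them from removing all the energy. Thermal noise in the controller achieves this almost surely, without a model of the network.

Several questions remain. The schedule (4) is very slow, because it must serve all networks, and we have proved no convergence rate. For a given network it would be useful to relate the rate to the length of the brackets in (H2). We do not know whether one fixed deterministic signal can replace the noise for all initial states. Finally, the compartmental terms of [1, Section 6.1] add dissipation without a matching noise. Lemma 4 does not cover them, so that case needs a different argument.

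## References

[1] S. Trip, T. Scholten, C. De Persis. Optimal regulation of flow networks with transient constraints. arXiv:1708.00728, 2017.

[2] F. Koerts, M. Bürger, A. van der Schaft, C. De Persis. Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems. arXiv:1709.02629, 2017.

[3] N. Cuneo, J.-P. Eckmann, M. Hairer, L. Rey-Bellet. Non-equilibrium steady states for networks of oscillators. *Electron. J. Probab.* 23, 2018. arXiv:1712.09413.

[4] A. Rahmani, M. Ji, M. Mesbahi, M. Egerstedt. Controllability of multi-agent systems from a graph-theoretic perspective. *SIAM J. Control Optim.* 48, 2009.

[5] J. M. Neuberger, N. Sieben, J. W. Swift. Synchrony and anti-synchrony for difference-coupled vector fields on graph network systems. arXiv:1805.04144, 2018.

[6] N. Cuneo, J.-P. Eckmann. Controlling general polynomial networks. *Comm. Math. Phys.* 328, 2014.

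[7] S. Geman, C.-R. Hwang. Diffusions for global optimization. *SIAM J. Control Optim.* 24, 1986.

[8] F. Baudoin, M. Hairer, J. Teichmann. Ornstein–Uhlenbeck processes on Lie groups. *J. Funct. Anal.* 255, 2008.

[9] P. Monmarché. Hypocoercivity in metastable settings and kinetic simulated annealing. *Probab. Theory Related Fields* 172, 2018.

[10] T. J. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[11] C. Liverani, S. Olla. Ergodicity in infinite Hamiltonian systems with conservative noise. *Probab. Theory Related Fields* 106, 1996.

[12] D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[13] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18, 1966.

[14] H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180, 1973.

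[15] L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.* 119, 1967.
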